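# A short exchange proof of the monotone property of sparse inverse covariance estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse inverse covariance estimation (SICE), or the graphical lasso, builds a network by maximizing an ℓ₁-penalized Gaussian log-likelihood. Huang et al. (2010) showed that, for fixed data, the connected components of this network can split but never merge as the penalty increases. Their proof and the later proofs by covariance thresholding construct a blockwise solution and certify it through the Karush–Kuhn–Tucker conditions. This paper proves the full theorem by a single comparison. A small part of an off-diagonal block is moved from the estimate with the larger penalty to the estimate with the smaller one. The data cancel, the penalty falls at first order, and the log-determinants lose at most a second-order amount, so the block must be zero. The proof uses two elementary facts about determinants. It needs no subgradients, duality, auxiliary optimization problems or uniqueness of the estimate.

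*Keywords:* Brain connectivity; Sparse inverse covariance; Graphical lasso; Monotone property; Exchange argument

## Introduction

Studies of Alzheimer's disease often represent the brain as a network whose nodes are anatomical regions. One way to estimate this network from few subjects is sparse inverse covariance estimation (SICE) (Yuan and Lin, 2007; Banerjee et al., 2008; Friedman et al., 2008), in which a parameter λ controls sparsity. Huang et al. (2009, 2010) ranked the connections between regions by the value of λ at which they disappear. To justify the ranking they proved the *monotone property*: once no path joins two regions, no path joins them at any larger λ.

The proof of Huang et al. (2010) solves a separate SICE problem on each connected component and assembles the solutions into one matrix. It then checks the Karush–Kuhn–Tucker (KKT) conditions inside and outside the blocks, and uses uniqueness to identify that matrix with the estimate. The KKT conditions and uniqueness are taken from Banerjee et al. (2008).

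The simplest later proof known to me goes through covariance thresholding. Witten et al. (2011) and Mazumder and Hastie (2012) showed that the components are those of the graph joining regions whose sample covariance exceeds λ in absolute value. The monotone property follows at once, as Mazumder and Hastie observed, and so does a link with single-linkage clustering (Tan et al., 2015). The work, however, has moved into the thresholding theorem, which is proved by essentially the same KKT verification. Vu (2018) extended thresholding to a wide class of estimators, using a general theory of convexity and group invariance.

This paper gives a direct proof that compares the two estimates with each other. It constructs no solution and derives no condition on the sample covariance, which cancels in the first step. The next section states the property and explains the idea. The complete proof is in Appendix A.

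## Method

### SICE and the clusters of its connectivity model

Let $S$ be the $p\times p$ sample covariance matrix of $p$ regions. It may be singular. For $\lambda>0$, a SICE estimate is a maximizer of

$$
F_\lambda(\Theta)=\log\det\Theta-\operatorname{tr}(S\Theta)-\lambda\|\Theta\|_1 \tag{1}
$$

over the real symmetric positive definite matrices $\Theta$. For any matrix $M$, square or not, $\|M\|_1=\sum_{i,j}|M_{ij}|$.

**Definitions:** The *connectivity model* of $\Theta$ is the graph on $\{1,\dots,p\}$ with an arc between $i\ne j$ exactly when $\Theta_{ij}\neq0$. Two regions are *connected* if a path joins them. The *clusters* of $\Theta$ are the connected components of this graph.

### An exchange argument for the monotone property

**Monotone property of SICE** (Huang et al., 2010)**:** Fix $S$ and let $0<\lambda_1<\lambda_2$. Two regions that are not connected in the model estimated at $\lambda_1$ are not connected in the model estimated at $\lambda_2$.

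The idea is as follows. Suppose that the estimate at $\lambda_2$ has arcs leaving a cluster of the estimate at $\lambda_1$. Move a small fraction $t$ of those entries to the estimate at $\lambda_1$, where they are cheaper, and consider the sum of the two objectives.

- The total trace term is unchanged, because the sum of the two matrices is unchanged.
- The total penalty falls by a positive multiple of $t$.
- The determinant of the matrix that gives up the entries does not decrease. The determinant of the matrix that receives them changes by only $O(t^2)$.

For small $t$ the sum therefore increases, although both objectives were already maximal.

## Discussion

**Comparison with earlier proofs:** Table 1 lists what each proof relies on. The earlier proofs are brief once the optimization theory of Eq. (1) is granted. That theory includes the gradient and strict concavity of the log-determinant, the subdifferential of the ℓ₁ norm, and the existence of solutions to the blockwise problems. The exchange proof uses only the definition of a maximizer, two determinant facts and a limit in one real variable. Both facts are proved in Appendix A.

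**Table 1.** Ingredients of three proofs of the monotone property.

| Ingredient | Huang et al. (2010) | Mazumder and Hastie (2012) | This paper |
|---|---|---|---|
| Necessity of the KKT conditions | Yes | Yes | No |
| Sufficiency of the KKT conditions | Yes | Yes | No |
| Solutions of auxiliary blockwise problems | Yes | Yes | No |
| Uniqueness of the estimate | Yes | Yes | No |
| Bounds on entries of $S$ | Yes | Yes | No |
| Facts about the determinant | Gradient and strict concavity of its logarithm | The same | Block elimination and monotonicity |

**Sources of the ideas:** The theorem is due to Huang et al. Adding the optimality inequalities at two parameter values is a standard device, commonly used to show that a penalty term cannot increase when its weight grows. The determinant comparison in Step Two is the textbook Schur complement argument for Fischer's inequality; see Horn and Johnson (2013) for that inequality and for the two facts below. The evenness of $\det A(t)$ in Step Two is an instance of the sign-change invariance used by Vu (2018). The contribution here is the transfer of a block between the two estimates, which I have not found in earlier proofs.

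**Scope:** The monotone property is proved with no assumptions beyond the original ones. The thresholding theorem gives more information, since it identifies the clusters from $S$. It is neither used nor reproved here. Because the exchange alters no diagonal entry, the same proof applies when the diagonal is left unpenalized, provided that the two maximizers exist.

## Appendix A. Proof of the monotone property

In terms of clusters, the property reads as follows.

**Theorem 1:** Let $0<\lambda_1<\lambda_2$, and let $A$ and $B$ maximize $F_{\lambda_1}$ and $F_{\lambda_2}$, respectively, for the same $S$. Then every cluster of $B$ is contained in a cluster of $A$.

The proof uses two standard facts.

**(i)** If $N=\begin{pmatrix}U&Z\\ Z^T&V\end{pmatrix}$ is positive definite, then so is $V-Z^TU^{-1}Z$, and $\det N=\det U\cdot\det(V-Z^TU^{-1}Z)$.

Indeed, $L=\begin{pmatrix}I&0\\-Z^TU^{-1}&I\end{pmatrix}$ has determinant 1, and $LNL^T=\operatorname{diag}(U,\;V-Z^TU^{-1}Z)$.

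**(ii)** If $U$ is positive definite and $W$ is positive semidefinite, then $\det(U+W)\ge\det U$.

Indeed, the ratio of the two sides is the determinant of $I+U^{-1/2}WU^{-1/2}$, whose eigenvalues are all at least 1.

**Proof of Theorem 1.** It suffices to show that no arc of $B$ leaves any cluster $C$ of $A$, since then no path does. Assume that $C$ is not the whole node set, and list its nodes first. Then $A=A(0)$ and $B=B(0)$, where

$$
A(t)=\begin{pmatrix}A_1&tY\\ tY^T&A_2\end{pmatrix},\qquad
B(t)=\begin{pmatrix}B_1&(1-t)Y\\ (1-t)Y^T&B_2\end{pmatrix}, \tag{A-1}
$$

and $Y$ is the block of $B$ between $C$ and its complement. The goal is $Y=0$. By continuity, $A(t)$ and $B(t)$ are positive definite for all sufficiently small $t\in(0,1)$, and only such $t$ are considered.

**Step One:** By maximality,

$$
F_{\lambda_1}(A(t))+F_{\lambda_2}(B(t))\le F_{\lambda_1}(A)+F_{\lambda_2}(B).
$$

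The trace terms cancel because $A(t)+B(t)=A+B$. Also $\|A(t)\|_1=\|A\|_1+2t\|Y\|_1$ and $\|B(t)\|_1=\|B\|_1-2t\|Y\|_1$. What remains is

$$
2t(\lambda_2-\lambda_1)\|Y\|_1\;\le\;\log\frac{\det A}{\det A(t)}+\log\frac{\det B}{\det B(t)}. \tag{A-2}
$$

**Step Two:** By (i),

$$
\det A(t)=\det A_1\cdot\det\!\big(A_2-t^2\,Y^TA_1^{-1}Y\big), \tag{A-3}
$$

$$
\det B(t)=\det B_1\cdot\det\!\big(B_2-(1-t)^2\,Y^TB_1^{-1}Y\big). \tag{A-4}
$$

Eq. (A-3) is a polynomial in $t^2$ with constant term $\det A>0$, so the first logarithm in Eq. (A-2) is $O(t^2)$. The last matrix in Eq. (A-4) is the positive definite matrix $B_2-Y^TB_1^{-1}Y$ plus the positive semidefinite matrix $t(2-t)\,Y^TB_1^{-1}Y$. By (ii), the second logarithm is therefore at most 0.

Dividing Eq. (A-2) by $t$ and letting $t\downarrow0$ gives $(\lambda_2-\lambda_1)\|Y\|_1\le0$. Hence $Y=0$. ∎

## References

Banerjee, O., El Ghaoui, L., d'Aspremont, A., 2008. Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. J. Mach. Learn. Res. 9, 485–516.

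Friedman, J., Hastie, T., Tibshirani, R., 2008. Sparse inverse covariance estimation with the graphical lasso. Biostatistics 9, 432–441.

Horn, R.A., Johnson, C.R., 2013. Matrix Analysis, second ed. Cambridge University Press, Cambridge.

Huang, S., Li, J., Sun, L., Liu, J., Wu, T., Chen, K., Fleisher, A., Reiman, E., Ye, J., 2009. Learning brain connectivity of Alzheimer's disease from neuroimaging data. Advances in Neural Information Processing Systems 22.

Huang, S., Li, J., Sun, L., Ye, J., Fleisher, A., Wu, T., Chen, K., Reiman, E., 2010. Learning brain connectivity of Alzheimer's disease by sparse inverse covariance estimation. NeuroImage 50, 935–949.

Mazumder, R., Hastie, T., 2012. Exact covariance thresholding into connected components for large-scale graphical lasso. J. Mach. Learn. Res. 13, 781–794.

Tan, K.M., Witten, D., Shojaie, A., 2015. The cluster graphical lasso for improved estimation of Gaussian graphical models. Comput. Stat. Data Anal. 85, 23–36.

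Vu, V.Q., 2018. Group invariance and computational sufficiency. arXiv:1807.05985.

Witten, D.M., Friedman, J.H., Simon, N., 2011. New insights and faster computations for the graphical lasso. J. Comput. Graph. Stat. 20, 892–900.

Yuan, M., Lin, Y., 2007. Model selection and estimation in the Gaussian graphical model. Biometrika 94, 19–35.
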